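\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Procedure}
\newcommand{\X}{\mathsf{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\diam}{diam}

\title{Particle Gibbs with Ancestor Sampling Mixes in\\ Logarithmic Time for Non-Markovian Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle Gibbs with ancestor sampling (PGAS) is a Markov kernel for simulating a latent trajectory of length $T$ with $N$ particles. It was designed with non-Markovian models in mind, but the convergence bounds that remain useful for fixed $N$ and large $T$ rely on the Markov property. We remove this restriction. If the importance weights are bounded, and the interactions between the latent variables are bounded and have a finite first moment in their range, then for every $N\ge2$ the total variation error after $n$ iterations is at most $RT\rho^n$, where $R$ and $\rho<1$ depend on neither $T$ nor $N$. Each iteration contracts relative entropy by the factor $\rho$ and the $\chi^2$-divergence by a factor $c/(c+N-1)$. The memory of the model may decay polynomially, and that of the proposals need not decay at all. The orders $\log T$ and $1/N$ are optimal, and so is the decay exponent. For pair interactions of size $d^{-\alpha}$ at distance $d$, the mixing time is $O(\log T)$ when $\alpha>2$, whereas it can be $\exp(\Omega(T^{2-\alpha}))$ when $1<\alpha<2$.
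\end{abstract}

\section{Introduction}

Statistical inference for dynamical models often requires simulation of a long and strongly dependent latent trajectory. The particle Gibbs (PG) sampler \cite{ADH} does this with a particle filter that is conditioned on the current trajectory. For a fixed number $N$ of particles, its performance deteriorates quickly with the length $T$ of the trajectory. Backward sampling \cite{Whiteley} is the usual remedy in state-space models. Lindsten, Jordan and Sch\"on \cite{LJS} introduced \emph{particle Gibbs with ancestor sampling} (PGAS) in order to reach non-Markovian models as well, such as those obtained by marginalizing part of a state vector. They proved that PGAS preserves its target, and that it is uniformly ergodic for $N\ge2$ when the weights are bounded \cite[Theorems 1 and 3]{LJS}. Their minorization constant is exponentially small in $T$, and they asked for informative rates with an explicit dependence on $N$.

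Later work has followed two lines. The first sharpens the analysis of PG \cite{CS,LDM,ALV}, and obtains a rate independent of $T$ when $N$ grows linearly with $T$. The second keeps $N$ fixed and uses the Markov property, either through blocking \cite{SLM} or by coupling two backward samplers \cite{LSV,KLSV}. The closest result to ours is that of Karjalainen, Lee, Singh and Vihola \cite[Theorem 1]{KLSV}. It concerns state-space models whose transition densities and potentials are bounded above and below, a setting in which bootstrap PGAS coincides with backward sampling. For all $N$ above a model-dependent threshold, they bound the total variation error after $n$ iterations by $T(CN^{-1/2}\log^2N)^n$. For non-Markovian models the two samplers differ, and each particle carries a history that affects all later steps. We know of no rate independent of $T$ for PGAS with fixed $N$ in that case.

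In this paper we prove such a rate for every $N\geq 2$. We keep the weight bound of \cite{LJS} and add a first moment condition on the memory of the target, of the kind used for one-dimensional lattice systems \cite{Ruelle}. The main observation is that PGAS can be run without reading a random set of coordinates of the reference trajectory, and that this set can be chosen independently of the trajectory. The problem then becomes one of bounding the information lost when coordinates are erased, which is a question about the target alone.

Several of the tools are borrowed. The erasure construction is in the spirit of Kalikow's decomposition \cite{Kalikow} and of information percolation \cite{LS}. It uses rejection sampling of indices \cite{DGMO} and Poisson thinning \cite{BPR}. The step-by-step comparison with an erasure channel adapts an argument of Polyanskiy and Wu \cite{PW}. The inequality that we need for the target is a block factorization of entropy in the sense of Caputo and Parisi \cite{CP}; see \cite{GP} for a recent version for finite pairwise models. We prove it on general state spaces with long-range, many-body interactions. The proof uses a localization scheme \cite{CE} built on the Edwards--Sokal coupling \cite{ES}, and passes from variance to entropy through exponential tilts as in \cite{AJKPV,CE}.

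Section~\ref{sec:kernel} recalls the algorithm and describes the model class. The main theorem is stated and proved in Section~\ref{sec:main}. Section~\ref{sec:models} applies it to specific models and to truncated ancestor weights, and Section~\ref{sec:lower} gives lower bounds. We close with a discussion in Section~\ref{sec:disc}. The propositions are proved in Appendix~\ref{app}.

\section{The PGAS kernel}\label{sec:kernel}

\subsection{The algorithm}

Let $\X$ be a standard Borel space with a $\sigma$-finite measure $dx$. For $t=1,\dots,T$, let $\gamma_t$ be a positive unnormalized density on $\X^t$ and let $r_t(\cdot\mid x_{1:t-1})$ be a positive proposal density on $\X$. The target is the probability measure $\pi\propto\gamma_T$. With $\gamma_0=1$, the weight functions are
\[
W_t(x_{1:t})=\frac{\gamma_t(x_{1:t})}{\gamma_{t-1}(x_{1:t-1})\,r_t(x_t\mid x_{1:t-1})}.
\]
We write $z_t^i\in\X^t$ for the path of particle $i$ at time $t$, and $w_t^i=W_t(z_t^i)$. At time $0$ the paths are empty and $w_0^i=1$, so the ancestor indices at time $1$ play no role. Given a reference trajectory $x\in\X^T$, define
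\begin{equation}\label{eq:M}
M_t(a,u)=\frac{w_{t-1}^a}{\sum_lw_{t-1}^l}\,r_t(u\mid z_{t-1}^a),
\qquad
\widetilde w_t^i=w_t^i\,\frac{\gamma_T(z_t^i,x_{t+1:T})}{\gamma_t(z_t^i)}.
\end{equation}
Algorithm~\ref{alg} defines the PGAS kernel $P$, and $\pi P=\pi$ by \cite[Theorem 1]{LJS}. We call the particles $i<N$ \emph{free}, and we call one run of the algorithm a \emph{sweep}.

\begin{algorithm}
\caption{PGAS \cite{LJS} with reference trajectory $x$}\label{alg}
\begin{algorithmic}[1]
\FOR{$t=1$ \TO $T$}
\STATE Draw $(a_t^i,x_t^i)\sim M_t$ independently for $i<N$.
\STATE Put $x_t^N=x_t$ and draw $a_t^N$ with $\Prb(a_t^N=i)\propto\widetilde w_{t-1}^i$.
\STATE Put $z_t^i=(z_{t-1}^{a_t^i},x_t^i)$ for $i\le N$.
\ENDFOR
\STATE Draw $a_{T+1}^N$ with $\Prb(a_{T+1}^N=i)\propto\widetilde w_T^i=w_T^i$, and return $Y=z_T^{a_{T+1}^N}$.
\end{algorithmic}
\end{algorithm}

\subsection{Targets with fading memory}

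The letter $B$ always denotes a set of at least two time points, and $\diam B=\max B-\min B$. Multiplying each $\gamma_t$ by a constant does not change $P$, so the following assumptions need only hold after such a rescaling.

\medskip\noindent\textbf{(A1)} There are probability densities $\lambda_t$, functions $\Phi_B$ and constants $\varphi_B$ with $0\le\Phi_B\le\varphi_B$, such that for all $t$,
\begin{equation}\label{eq:gibbs}
\gamma_t(x_{1:t})=\prod_{s=1}^t\lambda_s(x_s)\,\exp\Big\{\sum_{B\subseteq\{1,\dots,t\}}\Phi_B(x_B)\Big\}.
\end{equation}
Moreover, for a nonincreasing sequence $(\varepsilon_k)_{k\ge1}$ with $K=\sum_k\varepsilon_k<\infty$,
\[
\sum_{B\ni v,\ \diam B\ge k}\varphi_B\le\varepsilon_k\qquad\text{for all $v$ and $k$.}
\]
\noindent\textbf{(A2)} With the normalization \eqref{eq:gibbs}, $\|W_t\|_\infty\le\kappa$ for all $t$.

\medskip
Assumption (A2) is the weight bound of \cite[Theorem 3]{LJS}. Neither $K$ nor $\kappa$ has to be small. For pair interactions with $\varphi_{\{u,v\}}\le J_{|u-v|}$, the decay condition in (A1) holds when $\sum_ddJ_d<\infty$.

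We record some consequences. Let $\cB_t=\{B:\min B\le t<\max B\}$ be the family of sets that \emph{cross the cut} after time $t$. Sorting these sets by the value $t+k$ of $\max B$ gives
\begin{equation}\label{eq:cut}
\sum_{B\in\cB_t}\varphi_B\le K,\qquad
\sum_{B\in\cB_t,\ \diam B>L}\varphi_B\le\sum_{k\ge1}\min(\varepsilon_k,\varepsilon_{L+1}),
\end{equation}
and the last bound tends to zero as $L\to\infty$. Put $H_t=\sum_{B\in\cB_t}\Phi_B$, which takes values in $[0,K]$. As a function of $z\in\X^t$,
\begin{equation}\label{eq:H}
\gamma_T(z,x_{t+1:T})/\gamma_t(z)\ \propto\ \exp H_t(z,x_{t+1:T}).
\end{equation}
Finally, every set with maximum $t$ belongs to $\cB_{t-1}$, so
\begin{equation}\label{eq:W}
\frac{\lambda_t(u)}{r_t(u\mid z)}\le W_t(z,u)\le e^K\frac{\lambda_t(u)}{r_t(u\mid z)},
\qquad \int W_t(z,u)\,r_t(u\mid z)\,du\ge1 .
\end{equation}
In particular, $\kappa\ge1$.

\section{Ergodicity for long trajectories}\label{sec:main}

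\subsection{Main result}

We state the theorem first and prove it at the end of the section. Our convention is $\|\mu-\nu\|_\TV=\sup_A|\mu(A)-\nu(A)|$.

\begin{theorem}\label{thm}
Assume (A1) and (A2). There are constants $R,c<\infty$ and $\rho<1$, depending only on $\kappa$ and $(\varepsilon_k)$, such that the following hold for every $T\ge1$ and every $N\ge2$.
\begin{enumerate}
\item[(i)] $\|P^n(x,\cdot)-\pi\|_\TV\le R\,T\rho^n$ for all $x\in\X^T$ and $n\ge1$.
\item[(ii)] $\KL(\mu P\,\|\,\pi)\le\rho\,\KL(\mu\,\|\,\pi)$ for all probability measures $\mu$.
\item[(iii)] $\chi^2(\mu P\,\|\,\pi)\le\dfrac{c}{c+N-1}\,\chi^2(\mu\,\|\,\pi)$ for all probability measures $\mu$.
\end{enumerate}
\end{theorem}

Let $t_{\rm mix}$ be the least $n$ for which the distance in (i) is at most $1/4$ for every $x$. Part (i) gives $t_{\rm mix}=O(\log T)$, already with two particles. Part (iii) says that $P$ has norm at most $\sqrt{c/(c+N-1)}$ on the mean-zero functions in $L^2(\pi)$.

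The proof uses one property of the target. For a probability measure $\nu$, write $D_\nu(f)=\nu(\phi(f))-\phi(\nu(f))$. Here either $\phi(u)=u^2$, so that $D=\Var$, or $\phi(u)=u\log u$ and $f\geq0$, so that $D=\Ent$. We write $\nu[f\mid X_S]$ for the conditional expectation under $\nu$ given the coordinates in $S$.

\begin{proposition}\label{prop:erase}
Assume (A1). There is $\Gamma\in[1,\infty)$, depending only on $(\varepsilon_k)$, with the following property. If $S$ is a random subset of $\{1,\dots,T\}$ and $\Prb(v\in S)\le p\le1$ for all $v$, then for both choices of $D$ and all $f$ with finite right-hand side,
\begin{align}
\E\,D_\pi(\pi[f\mid X_S])&\le\Big(1-\frac{1-p}{\Gamma}\Big)D_\pi(f),\label{eq:er1}\\
\E\Var_\pi(\pi[f\mid X_S])&\le\Gamma p\,\Var_\pi(f).\label{eq:er2}
\end{align}
\end{proposition}
\begin{proof} See Appendix~\ref{app:erase}. \end{proof}

The expectations here are over $S$, and the events $\{v\in S\}$ may be dependent.

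\subsection{Erasing the reference trajectory}

We implement Algorithm~\ref{alg} using a collection of independent uniform, Bernoulli and Poisson variables, called the \emph{seeds}. Their law does not depend on $x$, and each draw has its own seeds.

\begin{proc}[An implementation of PGAS]\label{proc}\leavevmode
\begin{enumerate}
\item[(a)] \emph{Drawing an index with probabilities proportional to $w_t^i$.} Take uniforms $U$ and $U'$. If $U>\sum_{i<N}w_t^i/\sum_{i\le N}w_t^i$, return $N$. Otherwise use $U'$ to select $i<N$ with probability proportional to $w_t^i$. The ancestors of the free particles are drawn in this way.
\item[(b)] \emph{Drawing from $r_t(\cdot\mid z)$.} By (A2) and \eqref{eq:W}, the set $\{u:W_t(z,u)\ge1/2\}$ has probability at least $1/(2\kappa)$. Toss a coin with success probability $1/(2\kappa)$. On success, call the particle \emph{marked} and draw from $r_t(\cdot\mid z)$ conditioned on this set. Otherwise draw from the residual law, which makes the mixture equal to $r_t(\cdot\mid z)$.
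\item[(c)] \emph{Drawing $a_{t+1}^N$, for $0\le t\le T$.} Proceed in independent rounds. Each round has a list, in which every $B\in\cB_t$ occurs an independent Poisson$(\varphi_B)$ number of times. Draw a candidate $i$ by (a). Each entry $B$ of the list vetoes the candidate independently with probability $1-\Phi_B/\varphi_B$, where $\Phi_B$ is evaluated on $(z_t^i,x_{t+1:T})$. Return the first candidate that is not vetoed.
\end{enumerate}
\end{proc}

In (c), candidate $i$ is accepted with probability $\exp\{H_t(z_t^i,x_{t+1:T})-\sum_{B\in\cB_t}\varphi_B\}$. By \eqref{eq:H}, the result therefore has the law required by Algorithm~\ref{alg}.

Step (c) ends no later than the first empty list. Let $Q_t$ be the set of times $v>t$ that belong to some $B$ listed before the first empty list. The sets $Q_t$ are independent and are functions of the seeds. Given the particles at time $t$, step (c) uses $x_{t+1:T}$ only through $x_{Q_t}$. A list is empty with probability at least $e^{-K}$, and it involves a given $v>t$ with probability at most $\varepsilon_{v-t}$. Hence $\Prb(v\notin Q_t)\ge(1+e^K\varepsilon_{v-t})^{-1}$, and
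\begin{equation}\label{eq:Q}
\sum_{t<v}\Prb(v\in Q_t)\le Ke^K,\qquad\prod_{t<v}\Prb(v\notin Q_t)\ge\exp(-Ke^K).
\end{equation}

Put $q=(N-1)/(N-1+8\kappa^2)$. We say that time $v$ is \emph{erased} if all of the following hold:
\begin{enumerate}
\item[(E1)] $v\notin Q_t$ for every $t<v$;
\item[(E2)] at least $(N-1)/(4\kappa)$ particles are marked at time $v$;
\item[(E3)] the first list in the draw of $a_{v+1}^N$ is empty;
\item[(E4)] $U\le q$ in the first round of that draw and, if $v<T$, in the draws of $a_{v+1}^1,\dots,a_{v+1}^{N-1}$.
\end{enumerate}
Let $S$ be the set of times that are not erased. It depends on the seeds only.

\begin{lemma}\label{lem:erase}
Each time is erased with probability at least
\[
\theta=(4\kappa)^{-1}\exp(-Ke^K-K-16\kappa^2).
\]
For fixed seeds, the output $Y$ depends on $x$ only through $x_S$. If $v$ is erased, then $\sum_iw_v^i\ge1/2$ and the output passes through a free particle at time $v$.
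\end{lemma}
\begin{proof}
The four events involve disjoint sets of seeds. The probability of (E1) is bounded in \eqref{eq:Q}. The fraction of free particles that are marked lies in $[0,1]$ and has mean $1/(2\kappa)$, so (E2) has probability at least $1/(4\kappa)$. Events (E3) and (E4) have probabilities at least $e^{-K}$ and $q^N\ge e^{-16\kappa^2}$.

Suppose that $v$ is erased. At least one particle is marked, so $\sum_iw_v^i\ge1/2$. Also, the free particles have total weight at least $(N-1)/(8\kappa)$ while $w_v^N\le\kappa$, so their share of the weight is at least $q$. By (E3) and (E4), every index $a_{v+1}^i$ is then smaller than $N$, and it is computed from the free weights and the seeds alone.

Now run the procedure with the same seeds on two references that agree on $S$. We show by induction that the selected parent paths $z_{t-1}^{a_t^i}$ agree in the two runs. For $t=1$ they are empty. If they agree at time $t$, then so do the free paths $z_t^i$, $i<N$. If $t\in S$, the paths $z_t^N$ agree as well. Since $Q_t\subseteq S$ by (E1), the same parents are then selected at time $t+1$. If $t\notin S$, the previous paragraph shows that the same free parents are selected. The path selected at time $T+1$ is $Y$.
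\end{proof}

\subsection{Dependence on the number of particles}

The erasure probability $\theta$ does not improve with $N$. To obtain the factor $1/N$, we use the fact that the reference particle is hard to identify among the free ones. The next lemma is the known one-step bound for conditional importance sampling \cite{LDM,ALV}, and we include its short proof. Set
\[
c_0=2\kappa e^K-1,\qquad\eta=\frac{c_0}{c_0+N-1}\le\frac{c_0}N.
\]

\begin{lemma}\label{lem:sir}
Let $M$ and $\nu=\omega M$ be probability measures with $0<\omega\le\kappa e^K$. Let $\zeta^1,\dots,\zeta^N$ be independent, with $\zeta^i\sim M$ for $i<N$, and put $\widehat\nu=\sum_i\omega(\zeta^i)\delta_{\zeta^i}/\sum_i\omega(\zeta^i)$.
\begin{enumerate}
\item[(a)] $\E[\widehat\nu\mid\zeta^N]\ge(1-\eta)\nu$ for every value of $\zeta^N$.
\item[(b)] If $\zeta^N\sim\nu$, then $\widehat\nu$ is the conditional law of $\zeta^N$ given a uniformly shuffled copy of $(\zeta^1,\dots,\zeta^N)$. Moreover, $\Var(\widehat\nu(h))\le\eta\Var_\nu(h)$ for $h\in L^2(\nu)$.
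\end{enumerate}
\end{lemma}
\begin{proof}
For $h\ge0$, exchangeability and Jensen's inequality give
\[
\E[\widehat\nu(h)\mid\zeta^N]\ge(N-1)\,\E\frac{\omega(\zeta^1)h(\zeta^1)}{2\kappa e^K+\sum_{i=2}^{N-1}\omega(\zeta^i)}\ge\frac{N-1}{2\kappa e^K+N-2}\,\nu(h),
\]
which is (a). The first claim in (b) is Bayes' formula. It shows that the kernel $\E[\widehat\nu\mid\zeta^N]$ preserves $\nu$. By (a), this kernel equals $(1-\eta)\nu+\eta P'$ for a Markov kernel $P'$ that preserves $\nu$. If $\nu(h)=0$, then
$\E[\widehat\nu(h)^2]=\E[h(\zeta^N)\widehat\nu(h)]=\eta\,\nu(hP'h)\le\eta\,\nu(h^2)$.
\end{proof}

For the rest of this subsection the reference is $X\sim\pi$. After step $t$ of Algorithm~\ref{alg}, shuffle the $N$ pairs $(a_t^i,x_t^i)$ uniformly, call the result $\xi_t$, and continue with the new labels. Later steps treat the particles of time $t$ symmetrically, so the law of $(X,Y)$ is unchanged. Write $\zeta_t=(a_t^N,X_t)$ for the reference pair before the shuffle.

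\begin{lemma}\label{lem:planted}
Given $(\xi_{1:t-1},X_{t+1:T})$, the pair $\zeta_t$ has a density with respect to $M_t$ proportional to
\[
(a,u)\mapsto W_t(z_{t-1}^a,u)\exp H_t(z_{t-1}^a,u,X_{t+1:T}).
\]
This density is at most $\kappa e^K$.
\end{lemma}
\begin{proof}
We claim that $(\xi_{1:t},X_{t+1:T})$ has a joint density of the form $C_t(\xi_{1:t})\sum_i\widetilde w_t^i$. This holds for $t=0$, since $\widetilde w_0^i=\gamma_T(x)$. If it holds for $t-1$, then $(\xi_{1:t-1},a_t^N,X_{t:T})$ has density
\[
C_{t-1}\,\widetilde w_{t-1}^a=C_{t-1}\Big(\sum_lw_{t-1}^l\Big)M_t(a,x_t)\,\widetilde w_t^N,
\]
where $\widetilde w_t^N$ is computed from $z_t^N=(z_{t-1}^a,x_t)$. Multiplying by $\prod_{i<N}M_t(a_t^i,x_t^i)$ and averaging over the shuffle proves the claim for $t$. The display and \eqref{eq:H} give the stated conditional density. Its normalizing constant is at least one by \eqref{eq:W}.
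\end{proof}

\begin{lemma}\label{lem:hybrid}
There is a random set $S'$ with $\Prb(v\in S')\le\eta(1+Ke^K)$ for all $v$, such that for every $f\in L^2(\pi)$,
\[
\Var\big(\E[f(X)\mid Y]\big)\le\E\Var_\pi(\pi[f\mid X_{S'}]).
\]
\end{lemma}
\begin{proof}
Assume $\pi(f)=0$. For a fixed set $A\subseteq\{t+1,\dots,T\}$, let
\[
F_t(A)=\E\big[\E[f(X)\mid\xi_{1:t},X_A]^2\big].
\]
For $t\geq1$, put $\mathcal H=\sigma(\xi_{1:t-1},X_A)$ and $h=\E[f(X)\mid\mathcal H,\zeta_t]$. Given $(\mathcal H,\zeta_t)$, the variable $\xi_t$ is independent of $X$. Thus $\E[f(X)\mid\mathcal H,\xi_t]=\E[h\mid\mathcal H,\xi_t]$. The law of $\zeta_t$ given $\mathcal H$ is a mixture of the laws in Lemma~\ref{lem:planted}, so its density with respect to $M_t$ is positive and at most $\kappa e^K$. Applying Lemma~\ref{lem:sir}(b) conditionally on $\mathcal H$ yields
\[
F_t(A)-F_{t-1}(A)\le\eta\big(\E[h^2]-F_{t-1}(A)\big).
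\]
By Procedure~\ref{proc}(c), $\zeta_t$ is a function of $\xi_{1:t-1}$, $X_t$, $X_{Q_{t-1}}$ and seeds that are independent of $(X,\xi_{1:t-1})$. Conditioning on all of these variables and on $X_A$ gives $\E[h^2]\le\E F_{t-1}(A\cup\{t\}\cup Q_{t-1})$. Therefore
\begin{equation}\label{eq:rec}
F_t(A)\le(1-\eta)F_{t-1}(A)+\eta\,\E F_{t-1}(A\cup\{t\}\cup Q_{t-1}).
\end{equation}
Select each $t$ independently with probability $\eta$, and let $S'$ be the union of the sets $\{t\}\cup Q_{t-1}$ over the selected $t$. Iterating \eqref{eq:rec} from $t=T$ down to $1$ gives $F_T(\emptyset)\le\E F_0(S')$. Since $Y$ is independent of $X$ given $\xi_{1:T}$, we have $\Var(\E[f(X)\mid Y])\le F_T(\emptyset)$. The bound on $\Prb(v\in S')$ follows from \eqref{eq:Q}.
\end{proof}

\subsection{Uniform ergodicity}

A point mass may have infinite relative entropy with respect to $\pi$, and the same may be true of all its iterates. The next lemma shows that after $O(\log T)$ sweeps the law is close to one with a bounded density.

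\begin{lemma}\label{lem:warm}
For every $x$ and $m\ge1$ there is a probability measure $\mu$ with
\[
\|P^m(x,\cdot)-\mu\|_\TV\le T(1-\theta)^m,\qquad\KL(\mu\,\|\,\pi)\le3(K+1)\,mTN^2.
\]
\end{lemma}
\begin{proof}
Run $m$ sweeps from $x$, and let $Y$ be the final output. Let $k_{j,t}$ be the particle through which the output of sweep $j$ passes at time $t$. Let $\mathcal E$ be the event that for every $t$ there is a sweep $j_t$ in which $k_{j_t,t}<N$ and the weights at time $t$ sum to at least $1/2$. By Lemma~\ref{lem:erase}, $\Prb(\mathcal E^c)\le T(1-\theta)^m$.

We bound the law of $Y$ on $\mathcal E$. Fix the indices $a_t^i$, $t\geq2$, of all the sweeps, and fix $j_1,\dots,j_T$ with $k_{j_t,t}<N$. There are at most $N^{mNT}m^T$ choices. Every path is now a fixed function of $x$ and the proposed values. A path of length $t$ involves only values with time index at most $t$, whichever sweep it belongs to. The joint density of the proposed values and the indices is the product of all proposal densities and all index probabilities.

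Each $k_{j,t}$ is the value of one particular index variable. By \eqref{eq:H}, its probability factor is at most $e^Kw_t^k/\sum_iw_t^i$, where $k=k_{j,t}$ and the weights are those of sweep $j$. For given $t$, consider the sweeps $j\ge j_t$ with $k_{j,t}<N$, and number them $1,\dots,l$ in increasing order. In the $s$th of them, let $y_s$ be the value selected at time $t$, let $p_s$ be its proposal density, and let $p_s'=r_t(\cdot\mid z_{t-1}^{a_t^N})$. For $s\ge2$ the reference value at time $t$ is $y_{s-1}$, and $Y_t=y_l$. When the weights in sweep $j_t$ sum to at least $1/2$, \eqref{eq:W} bounds the corresponding index probabilities by
\[
2e^{2K}\frac{\lambda_t(y_1)}{p_1(y_1)}\quad(s=1),\qquad
e^{2K}\frac{\lambda_t(y_s)}{p_s(y_s)}\cdot\frac{p_s'(y_{s-1})}{\lambda_t(y_{s-1})}\quad(s\ge2).
\]
The second bound uses $\sum_iw_t^i\ge w_t^N$. We bound all other index probabilities by one. After multiplication by $\prod_sp_s(y_s)$, the displayed factors telescope to at most
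\[
2e^{2Km}\,\lambda_t(y_l)\prod_{s=2}^lp_s'(y_{s-1}).
\]
Together with the remaining proposal densities of time $t$, this is $2e^{2Km}$ times a probability density for all values with time index $t$, given those with smaller time index. Under it, $Y_t$ has conditional density $\lambda_t$. Taking the product over $t$, integrating, and summing over the fixed choices gives
\[
\Prb(Y\in\cdot\,,\mathcal E)\le N^{mNT}(2me^{2Km})^T\,\lambda_1\otimes\dots\otimes\lambda_T.
\]
By \eqref{eq:cut}, $\sum_B\varphi_B\le KT$, so $\lambda_1\otimes\dots\otimes\lambda_T\le e^{KT}\pi$. Hence $\Prb(Y\in\cdot\,,\mathcal E)\le\Lambda\pi$ with $\log\Lambda= mT(N^2+3K+1)$. The measure $\mu=\Prb(Y\in\cdot\,,\mathcal E)+\Prb(\mathcal E^c)\pi$ satisfies $\mu\le(\Lambda+1)\pi$ and has both required properties.
\end{proof}

For $N>T$ we use instead the minorization argument of \cite{LDM}, which carries over to PGAS.

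\begin{lemma}\label{lem:minor}
For every $x$, $P(x,\cdot)\ge(1-\eta)^T\pi$.
\end{lemma}
\begin{proof}
For $z\in\X^t$, let $\pi(\cdot\mid z)$ be the law of the whole trajectory given that it starts with $z$, and let $\beta_t(z)=\int\gamma_T(z,y)\,dy/\gamma_t(z)$. By \eqref{eq:H}, $\sup\beta_t\le e^K\inf\beta_t$. Let $\widehat\pi_t$ be the mixture of the laws $\pi(\cdot\mid z_t^i)$ with weights proportional to $w_t^i\beta_t(z_t^i)$. Then $\widehat\pi_0=\pi$ and $\E\widehat\pi_T=P(x,\cdot)$.

Condition on the particles at time $t-1$. Let $\omega(a,u)\propto(W_t\beta_t)(z_{t-1}^a,u)$, normalized so that $M_t(\omega)=1$. Then $\omega\le\kappa e^K$ by \eqref{eq:W}. Under $\omega M_t$, the index $a$ has probability proportional to $w_{t-1}^a\beta_{t-1}(z_{t-1}^a)$, and $u$ is distributed as coordinate $t$ under $\pi(\cdot\mid z_{t-1}^a)$. The average of $\pi(\cdot\mid z_{t-1}^a,u)$ under $\omega M_t$ is therefore $\widehat\pi_{t-1}$. Lemma~\ref{lem:sir}(a) now gives $\E\widehat\pi_t\ge(1-\eta)\E\widehat\pi_{t-1}$.
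\end{proof}

\begin{proof}[Proof (Theorem~\ref{thm})]
Put $\delta=\theta/\Gamma$. For (ii) and (iii), we may assume that the divergence on the right is finite. Let $f=d\mu/d\pi$ and $X\sim\pi$. Then $Y\sim\pi$, and the density of $\mu P$ with respect to $\pi$, evaluated at $Y$, is $\E[f(X)\mid Y]$. By Lemma~\ref{lem:erase}, $Y$ is a function of $X_S$ and of seeds that are independent of $X$. Jensen's inequality and \eqref{eq:er1} give
\begin{equation}\label{eq:contr}
D_\pi\Big(\frac{d(\mu P)}{d\pi}\Big)\le\E\,D_\pi(\pi[f\mid X_S])\le(1-\delta)D_\pi(f).
\end{equation}
With $D=\Ent$, this is (ii) for any $\rho\ge1-\delta$.

Let $y$ be the smallest valid contraction factor in (iii). With $D=\Var$, \eqref{eq:contr} gives $y\le1-\delta$. Lemma~\ref{lem:hybrid} and \eqref{eq:er2} give $y\le c_1/N$, where $c_1=\Gamma c_0(1+Ke^K)$. For $c=c_1/\delta$ we obtain $y(c+N-1)\le(1-\delta)c+c_1=c$, which is (iii).

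It remains to prove (i). If $N>T$, then $(1-\eta)^T\ge e^{-c_0}$, and Lemma~\ref{lem:minor} bounds the distance by $(1-e^{-c_0})^n$. If $N\le T$, take $m=\lceil n/3\rceil$. Lemma~\ref{lem:warm}, \eqref{eq:contr} and Pinsker's inequality give
\begin{align*}
\|P^n(x,\cdot)-\pi\|_\TV&\le T(1-\theta)^m+\big\{\tfrac32(K+1)\,mT^3(1-\delta)^{n-m}\big\}^{1/2}\\
&\le C\,T^{3/2}(1-\delta)^{n/4},
\end{align*}
where $C\geq1$ depends only on $K$ and $\delta$. The distance is at most one, so it is also bounded by the power $2/3$ of the right-hand side. The theorem follows with $R=C^{2/3}$ and $\rho=\max\{(1-\delta)^{1/6},1-e^{-c_0}\}$.
\end{proof}

\section{PGAS for latent variable models}\label{sec:models}

\subsection{Non-Markovian models}

Consider the model
\[
x_t\sim f(x_t\mid x_{1:t-1}),\qquad y_t\sim g(y_t\mid x_{1:t}),
\]
with positive densities and fixed data, and take $\gamma_t=p(x_{1:t},y_{1:t})$. Put
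$G_t(x_{1:t})=\log\{g(y_t\mid x_{1:t})f(x_t\mid x_{1:t-1})\}$.

\begin{proposition}\label{prop:var}
Let $(\vartheta_s)_{s\ge1}$ be nonincreasing with $\sum_ss\,\vartheta_s<\infty$. Suppose that $|G_t(x)-G_t(x')|\le\vartheta_s$ whenever $x,x'\in\X^t$ share their last $s$ coordinates. Suppose also that
$\|W_t\|_\infty\le\kappa'\int W_t(z,u)r_t(u\mid z)\,du<\infty$ for all $t$ and $z$. Then Theorem~\ref{thm} holds, with constants depending only on $\kappa'$ and $(\vartheta_s)$.
\end{proposition}
\begin{proof} See Appendix~\ref{app:var}. \end{proof}

The decay assumed in \cite[Proposition 2]{LJS}, imposed uniformly over trajectories, is the case $\vartheta_s=Ae^{-bs}$. Proposition~\ref{prop:var} also allows $\vartheta_s=As^{-2-b}$, for any $A,b>0$.

\subsection{State-space models}

In a state-space model we can take $\vartheta_s=0$ for $s\ge2$. With bootstrap proposals, the hypotheses of Proposition~\ref{prop:var} become
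\[
f(u\mid x)\le e^{\vartheta_1}f(u\mid x'),\qquad\sup_ug(y_t\mid u)\le\kappa'\,p(y_t\mid x_{t-1})<\infty,
\]
with $p(y_1)$ on the right when $t=1$. These are implied by the strong mixing assumption of \cite{KLSV}, and they require no uniform lower bound on $g$. In this setting PGAS and PG with backward sampling have the same kernel \cite[Proposition 1]{LJS}. Theorem~\ref{thm} thus contains the $O(\log T)$ mixing bound of \cite{KLSV}, without the threshold on $N$. It also removes the factor $\log^2N$ from their bound on the $L^2$ rate.

\subsection{Truncated ancestor weights}

To reduce the cost of a sweep, \cite{LJS} replaces $\gamma_T$ in $\widetilde w_t^i$ by $\gamma_{\min(t+\ell,T)}$ for some $\ell\ge1$. The resulting kernel $P_\ell$ need not preserve $\pi$. Theorem~\ref{thm} turns the error of a single ancestor draw into a bound for the whole chain.

\begin{proposition}\label{prop:trunc}
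Assume (A1) and (A2). For all $x$, $N\geq2$ and $n\ge m\geq1$,
\[
\|P_\ell^n(x,\cdot)-\pi\|_\TV\le RT\rho^m+mT\sum_{k>\ell}\varepsilon_k.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:trunc}. \end{proof}

With geometrically decaying memory, it therefore suffices to take both $\ell$ and $n$ of order $\log T$ to simulate the entire trajectory to any fixed accuracy.

\section{Lower bounds}\label{sec:lower}

For fixed $N$, the order $\log T$ is necessary even for independent uniform states \cite[Proposition 3]{KLSV}. The order $1/N$ in Theorem~\ref{thm}(iii) is also optimal under our assumptions.

\begin{proposition}\label{prop:N}
There is a model satisfying (A1) and (A2) with $K=0$ and $\kappa=2$ such that, for all $N\ge6$ and $T>N/6$,
\[
\sup_{\mu\ne\pi}\frac{\chi^2(\mu P\,\|\,\pi)}{\chi^2(\mu\,\|\,\pi)}\ge\frac1{6912\,N}.
\]
\end{proposition}
\begin{proof} See Appendix~\ref{app:N}. \end{proof}

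Next we consider the decay of the memory. Theorem~\ref{thm} covers pair interactions bounded by $J_d=Cd^{-2}\log^{-2}(1+d)$, for every $C$. It fails when the sign of the exponent of the logarithm is reversed. The examples are hierarchical models of Dyson \cite{Dyson}.

\begin{proposition}\label{prop:slow}
In each of the following cases there are constants $C$ and $\kappa$ and, for every $T=2^h$, a model of the form \eqref{eq:gibbs} on $\{-1,1\}^T$ with pair interactions $\varphi_{\{u,v\}}\le J_{|u-v|}$ and weights $1\le W_t\le\kappa$. For every fixed $N\ge2$ its mixing time satisfies the stated bound as $T\to\infty$.
\begin{enumerate}
\item[(a)] $J_d=Cd^{-2}\log^2(1+d)$, and $t_{\rm mix}\ge\exp(\Omega(\log^2T))$.
\item[(b)] $J_d=Cd^{-\alpha}$ for any given $\alpha\in(1,2)$, and $t_{\rm mix}\ge\exp(\Omega(T^{2-\alpha}))$.
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{app:slow}. \end{proof}

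\section{Discussion}\label{sec:disc}

With any fixed $N\geq2$, the stability of PGAS on long trajectories does not require the Markov property. It holds under bounded weights and a first moment condition on the memory of the target. For pair interactions, this condition is sharp up to logarithmic factors. The proof uses neither reversibility nor an equivalence with backward sampling.

The result has three limitations. The constants are very large, so they describe scaling and are of no use for tuning. The interactions must be bounded, which excludes, for example, the linear Gaussian models in the experiments of \cite{LJS}. Finally, the improvement with $N$ is proved only for the $\chi^2$-divergence. For strongly mixing state-space models and large $N$, the total variation rate of \cite{KLSV} is better than that of Theorem~\ref{thm}(i). We leave open whether $\rho$ in (i) and (ii) can be made to vanish as $N\to\infty$ under (A1) and (A2) alone.

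\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:erase}}\label{app:erase}

It suffices to treat bounded $f$, bounded away from zero when $D=\Ent$. The general case follows by truncation, using dominated convergence on the right and lower semicontinuity on the left.

\paragraph{A class of measures.}
Let $\cG(L,\tau)$ consist of the probability measures
\[
\nu(dx)\propto\exp\Big\{\sum_B\Phi_B(x_B)\Big\}\prod_{j=1}^n\lambda_j(dx_j),\qquad0\le\Phi_B\le\varphi_B,
\]
for which, at every cut, the $\varphi_B$ of the crossing sets sum to at most $K$, and those of the crossing sets with $\diam B>L$ sum to at most $\tau$. Here $n$ is arbitrary, and the $\lambda_j$ are arbitrary probability measures on standard Borel spaces, which we call \emph{sites}. The class is closed under the following operations:
\begin{itemize}
\item multiplying interactions by numbers in $[0,1]$;
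\item changing the $\lambda_j$, which includes fixing the value of a site and tilting by a function of one site;
\item merging consecutive sites into one. Interactions inside the new site are absorbed into its reference measure, and interactions that now act on the same set are added.
\end{itemize}
Merging the sites in consecutive blocks of length $L$ maps $\cG(L,\tau)$ into $\cG(1,\tau)$. We fix
\[
C_0=2e^{2K},\qquad\tau_0=1/(8C_0).
\]
By \eqref{eq:cut}, $\pi\in\cG(L,\tau_0)$ for some $L\geq1$ depending only on $(\varepsilon_k)$.

Call $\nu$ \emph{$D$-subadditive with constant $C$} if
\[
\sum_jD_\nu(\nu[f\mid X_{I_j}])\le C\,D_\nu(f)
\]
for all $f$ and all families of disjoint intervals $I_j$. An operator and its adjoint have the same norm, so for $D=\Var$ this is equivalent to
\begin{equation}\label{eq:dual}
\Var_\nu\Big(\sum_jh_j\Big)\le C\sum_j\Var_\nu(h_j)\qquad\text{for all square integrable }h_j=h_j(x_{I_j}).
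\end{equation}

\paragraph{Step 1: removing interactions.}
Suppose that all members of $\cG(L',\tau)$ with $n$ sites are $D$-subadditive with constant $C$, and let $\nu$ be one of them. Let $\cB$ be a family of sets whose $\varphi_B$ sum to at most $b$ across each cut. We construct a random measure $\nu_1$ with mean $\nu$, obtained from $\nu$ by deleting the interactions in $\cB$ and fixing the values of some sites, such that
\begin{equation}\label{eq:remove}
D_\nu(f)\le e^{2bC}\,\E D_{\nu_1}(f).
\end{equation}

Draw $X\sim\nu$. Given $X$, attach to each $B\in\cB$ an independent Poisson clock of rate $\Phi_B(X_B)$. Whenever it rings, record $B$ and $X_B$. Let $\nu_s$ be the conditional law of $X$ given the record up to time $s\in[0,1]$. The likelihood of the ringing times is $\exp\{-s\sum_{B\in\cB}\Phi_B\}$ times a function of the recorded coordinates. Thus $\nu_s$ is obtained from $\nu$ by fixing these coordinates and multiplying the interactions in $\cB$ by $1-s$. In particular, $\nu_s\in\cG(L',\tau)$.

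Put $E(s)=\E D_{\nu_s}(f)=\nu(\phi(f))-\E\phi(\nu_s(f))$. Condition on the record at time $s$, and write $F=\nu_s(f)$ and $F_B=\nu_s[f\mid X_B]$. During a further time $\Delta$, one of three things happens.
\begin{itemize}
\item No clock rings. This has probability $1-O(\Delta)$, and $F$ changes by $-\Delta\sum_{B\in\cB}\nu_s(\Phi_B(F_B-F))+O(\Delta^2)$.
\item There is a single ring, showing $B$ and $x_B$. This has probability $(1+O(\Delta))\,\Delta\,\Phi_B(x_B)\nu_s(dx_B)$, and $F$ becomes $F_B(x_B)+O(\Delta)$.
\item There are several rings. This has probability $O(\Delta^2)$.
\end{itemize}
The error terms are uniform over $s$ and the record. Hence $E$ is Lipschitz, and its right derivative satisfies
\[
-E'(s)=\E\sum_{B\in\cB}\nu_s\Big(\Phi_B\big[\phi(F_B)-\phi(F)-\phi'(F)(F_B-F)\big]\Big)
\le\E\sum_{B\in\cB}\varphi_B\,D_{\nu_s}(F_B).
\]
The inequality holds because the bracket is nonnegative and has mean $D_{\nu_s}(F_B)$.

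Replacing $B$ by the interval $[\min B,\max B]$ can only increase $D_{\nu_s}(F_B)$. These intervals, weighted by $\varphi_B$, cover each site with total weight at most $2b$, since an interval containing a site crosses one of the two adjacent cuts. A multiset of intervals that covers each site at most $k$ times splits into $k$ families of disjoint intervals, by greedy coloring from left to right. Approximating the weights by rationals from below and using subadditivity, we obtain $-E'(s)\le2bC\,E(s)$. This proves \eqref{eq:remove}.

\paragraph{Step 2: nearest-neighbor interactions.}
We show that \eqref{eq:dual} holds on $\cG(1,0)$ with constant $C_0$. After merging, we may assume that each $I_j$ is a single site. Deleting the interaction across one cut gives a measure $\nu'$ under which the two sides are independent, and $e^{-K}\le d\nu/d\nu'\le e^K$. Let $g$ and $h$ be functions of opposite sides, with mean zero and variance one under $\nu$. Then
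\[
2-2\nu(gh)\ge e^{-K}\nu'((g-h)^2)\ge e^{-K}(\Var_{\nu'}g+\Var_{\nu'}h)\ge2e^{-2K}.
\]
So adjacent sites have maximal correlation at most $1-e^{-2K}$. As $\nu$ is the law of a Markov chain, sites at distance $d$ have maximal correlation at most $(1-e^{-2K})^d$. This gives \eqref{eq:dual} with constant $1+2\sum_{d\ge1}(1-e^{-2K})^d\le C_0$.

\paragraph{Step 3: subadditivity of the variance.}
Fix $n$. Let $C(\tau)\le n$ be the best constant in \eqref{eq:dual} over the members of $\cG(1,\tau)$ with $n$ sites. This function is nondecreasing and continuous. Indeed, for $\tau'<\tau$, multiplying the interactions of diameter greater than one by $\tau'/\tau$ changes the density, and hence every variance, by a factor between $e^{-n(\tau-\tau')}$ and $e^{n(\tau-\tau')}$. Thus $C(\tau)\le e^{2n(\tau-\tau')}C(\tau')$.

Apply Step 1 to the sets of diameter greater than one, with $b=\tau$, and then apply Step 2 to $\nu_1\in\cG(1,0)$. This gives
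\[
\Var_\nu\Big(\sum_jh_j\Big)\le e^{2\tau C(\tau)}C_0\sum_j\E\Var_{\nu_1}(h_j)\le e^{2\tau C(\tau)}C_0\sum_j\Var_\nu(h_j).
\]
Hence $C(\tau)\le C_0e^{2\tau C(\tau)}$. For $\tau\le\tau_0$ this excludes the value $C(\tau)=2C_0$, because $e^{1/2}<2$. Since $C(0)\le C_0$, continuity gives $C(\tau_0)<2C_0$, for every $n$.

For $\nu\in\cG(L,\tau_0)$, first merge each $I_j$ into one site, and then merge the sites in blocks of length $L$. The bound just proved, followed by the Cauchy--Schwarz inequality within each block, gives \eqref{eq:dual} with $C_1=2LC_0$.

\paragraph{Step 4: subadditivity of the entropy.}
Let $\nu\in\cG(L,\tau_0)$, and again assume that the intervals are single sites. Let $h_j=h_j(x_j)$ be bounded, with $\nu(h_j)=0$. The tilted measure $\nu^s\propto\exp(s\sum_jh_j)\,\nu$ belongs to $\cG(L,\tau_0)$.

For any member of the class, the density of the $j$th marginal with respect to its reference measure varies by at most a factor $e^{2K}$, since every set containing $j$ crosses one of two cuts. Apply this to $\nu^s$ and to $\nu$. It follows that the $j$th marginal of $\nu^s$ is at most $e^{4K}\sigma_j^s$, where $\sigma_j^s$ is the $j$th marginal of $\nu$ tilted by $e^{sh_j}$ and normalized. By Step 3,
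\[
\Var_{\nu^s}\Big(\sum_jh_j\Big)\le C_2\sum_j\Var_{\sigma_j^s}(h_j),\qquad C_2=e^{4K}C_1.
\]
These variances are second derivatives of cumulant generating functions. Integrating against $(1-s)\,ds$ on $[0,1]$ yields
\begin{equation}\label{eq:cgf}
\log\nu\big(e^{\sum_jh_j}\big)\le C_2\sum_j\log\nu(e^{h_j}).
\end{equation}

Now normalize $f$ so that $\nu(f)=1$, and put
\[
f_j=\nu[f\mid X_j],\qquad g_j=1+(f_j-1)/C_2,\qquad h_j=\log g_j-\nu(\log g_j).
\]
The variational formula for entropy and \eqref{eq:cgf} give
\begin{align*}
\Ent_\nu(f)&\ge\sum_j\big\{\nu(f_jh_j)-C_2\log\nu(e^{h_j})\big\}\\
&=\sum_j\nu\big((f_j-1+C_2)\log g_j\big)=C_2\sum_j\nu(\psi(g_j)),
\end{align*}
where $\psi(u)=u\log u-u+1$. We have $\psi(1+y)=y^2\int_0^1(1-r)(1+ry)^{-1}dr$. The integral decreases in $y$, and it lies in $[1/2,1]$ for $-1\le y\le0$. Hence $\psi(1+sy)\ge\frac12s^2\psi(1+y)$ for $y\ge-1$ and $s\in[0,1]$. Taking $s=1/C_2$, we conclude that $\sum_j\Ent_\nu(f_j)\le2C_2\Ent_\nu(f)$.

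\paragraph{Step 5: conclusion.}
By Steps 3 and 4, every member of $\cG(L,\tau_0)$ is $D$-subadditive with constant $2C_2$, for both choices of $D$. Apply Step 1 to $\pi$ and the family of all sets $B$, with $b=K$. The resulting $\pi_1$ is a random \emph{product} measure, it is the law of $X\sim\pi$ given a record $Z$, and
\begin{equation}\label{eq:Gamma}
D_\pi(f)\le\Gamma\,\E D_{\pi_1}(f),\qquad\Gamma=\exp(4KC_2).
\end{equation}
A product measure $\nu$ satisfies Shearer's inequality,
\begin{equation}\label{eq:shearer}
\E_SD_\nu(\nu[f\mid X_S])\le p\,D_\nu(f).
\end{equation}
To see this, let $D_v$ denote $D$ taken in coordinate $v$ alone. Telescoping and the convexity of $D_v$ give
\[
D_\nu(\nu[f\mid X_S])=\sum_{v\in S}\nu\big(D_v(\nu[f\mid X_{S\cap[1,v]}])\big)\le\sum_{v\in S}\nu\big(D_v(\nu[f\mid X_{1:v}])\big),
\]
and the terms on the right, summed over all $v$, add up to $D_\nu(f)$.

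Take $S$ independent of $(X,Z)$. By Jensen's inequality, \eqref{eq:shearer} and \eqref{eq:Gamma},
\begin{align*}
D_\pi(f)-\E D_\pi(\pi[f\mid X_S])&\ge\E\phi(f(X))-\E\phi\big(\E[f(X)\mid S,X_S,Z]\big)\\
&=\E\big[D_{\pi_1}(f)-D_{\pi_1}(\pi_1[f\mid X_S])\big]\ge\frac{1-p}\Gamma D_\pi(f).
\end{align*}
This is \eqref{eq:er1}. For \eqref{eq:er2}, let $h_S$ be a function of $x_S$ for each possible value of $S$. The adjoint form of \eqref{eq:shearer} is $\Var_\nu(\E_Sh_S)\le p\,\E_S\Var_\nu(h_S)$. Therefore
\[
\Var_\pi(\E_Sh_S)\le\Gamma\,\E\Var_{\pi_1}(\E_Sh_S)\le\Gamma p\,\E_S\E\Var_{\pi_1}(h_S)\le\Gamma p\,\E_S\Var_\pi(h_S),
\]
which is the adjoint form of \eqref{eq:er2}. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:var}}\label{app:var}

Fix $o\in\X$. Let $G_{t,s}$ be $G_t$ with all but the last $s$ arguments replaced by $o$, so that $G_{t,s}=G_t$ for $s\ge t$. Take $\lambda_t\propto e^{G_{t,1}}$. The normalizing constant is $\int W_t(z,u)r_t(u\mid z)\,du$ at $z=(o,\dots,o)$. For each $j\geq0$ with $2^j<t$, let $B$ consist of the last $\min(2^{j+1},t)$ times up to $t$, and set
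\[
\Phi_B=G_{t,2^{j+1}}-G_{t,2^j}+\vartheta_{2^j}\in[0,2\vartheta_{2^j}].
\]
The sum over $j$ telescopes, so \eqref{eq:gibbs} holds after rescaling. The rescaled weights are at most $\kappa'\exp(\sum_j\vartheta_{2^j})$. Each time belongs to at most $2^{j+1}$ sets of level $j$, and these have diameter less than $2^{j+1}$. We may thus take $\varepsilon_k=\sum_{j:2^{j+1}>k}2^{j+2}\vartheta_{2^j}$. Since $(\vartheta_s)$ is nonincreasing,
\[
\sum_k\varepsilon_k\le8\sum_j4^j\vartheta_{2^j}\le32\sum_ss\,\vartheta_s<\infty .
\]
\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:trunc}}\label{app:trunc}

Truncation removes from $H_t$ the sets with $\max B>t+\ell$. Their contribution lies in $[0,\sigma]$, where $\sigma=\sum_{k>\ell}\varepsilon_k$. Given the same particles and reference, the exact and truncated ancestor distributions are therefore within total variation distance $1-e^{-\sigma}\le\sigma$. Coupling the draws one at a time gives $\|P_\ell^m(x',\cdot)-P^m(x',\cdot)\|_\TV\le mT\sigma$ for every $x'$. Apply Theorem~\ref{thm}(i), and average over $x'\sim P_\ell^{n-m}(x,\cdot)$. \hfill$\square$

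\subsection{Proof of Proposition~\ref{prop:N}}\label{app:N}

Let $\gamma_t$ be the uniform distribution on $\{-1,1\}^t$. Let $r_1$ be uniform, and let $r_t(u\mid x_{1:t-1})=\frac12(1+ux_1/2)$ for $t\ge2$. For $t\geq2$, the weight $W_t$ equals $2/3$ if $x_t=x_1$ and $2$ otherwise. We have $K=0$, $\kappa=2$ and $\eta\le3/N$.

Run Algorithm~\ref{alg} with $X\sim\pi$, and let $\mathcal F_t$ be generated by its variables up to time $t$. Call the first coordinate of a path its \emph{type}, and let $m_t$ be the mean of the types at time $t$, weighted by $w_t^i$. There are no interactions, so given $\mathcal F_{t-1}$ the pair $(a_t^N,X_t)$ has law $W_tM_t$. By Lemma~\ref{lem:sir}(b), $(m_t)$ is a martingale whose increments have variance at most $3/N$. Since $\E m_1^2=1/N$, we get $\E m_t^2\le3t/N$. Also, $\E[Y_1\mid\mathcal F_t]=m_t$.

Fix $t\ge2$. Let $s$ be the type of $z_t^N$, let $V\le2(N-1)$ be the total weight of the free particles, and let $V'$ be the total weight of those of type $-s$. The variable $X_t$ is uniform and independent of $(s,V,V')$, and $sm_t=1-2V'/(V+w_t^N)$. Averaging over $X_t$ gives
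\[
\E[X_tY_1]=\E[X_tm_t]=-\E\Big[\frac{V'}{V+2/3}-\frac{V'}{V+2}\Big]\le-\frac{\E V'}{3N^2}.
\]
Given $\mathcal F_{t-1}$, the $N$ types at time $t$ are independent with mean $m_{t-1}$. Each free weight has mean one given its parent. Thus $\E V'=(N-1)(1-\E m_{t-1}^2)/2$, which is at least $N/8$ when $t-1\le N/6$. The variables $X_t$ are orthonormal, so Bessel's inequality gives
\[
\Var(\E[Y_1\mid X])\ge\frac{\lfloor N/6\rfloor}{(24N)^2}\ge\frac1{6912\,N}.
\]
On this finite space, the supremum in the proposition is the squared norm of $f\mapsto\E[f(X)\mid Y]$ on mean-zero functions. Its adjoint $g\mapsto\E[g(Y)\mid X]$ has the same norm, and $\Var(Y_1)=1$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:slow}}\label{app:slow}

In case (a) let $b_k=20k^2$. In case (b) let $b_k=b\,2^{(2-\alpha)k}$ with $b$ large. In both cases we then have $\sum_{k\geq1}1/b_k\le1/12$. Write $\bar x$ for the average of the coordinates of a vector $x$. Let $\nu_0$ be uniform on $\{-1,1\}$, and define $\nu_k$ on $\{-1,1\}^{2^k}$ by
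\[
\nu_k(x)\propto e^{b_k\bar x^2}(\nu_{k-1}\otimes\nu_{k-1})(x).
\]
Take $\pi=\nu_h$. Expanding the squares shows that $\pi(x)\propto\exp\sum_{u<v}\Phi_{\{u,v\}}$, where
\[
\Phi_{\{u,v\}}=j_{uv}(1+x_ux_v),\qquad0\le j_{uv}\le2\sum_{k:\,2^k>v-u}4^{-k}b_k.
\]
This gives the stated bounds $J_d$. Define $\gamma_t$ by \eqref{eq:gibbs}, with $\lambda_t$ and $r_t$ uniform. Then $1\le W_t\le\kappa=\exp(\sum_dJ_d)<\infty$.

We first show that $\pi$ has a bottleneck. Put $q_k=1-3\sum_{j\le k}1/b_j\ge3/4$. We claim that $\nu_k(\bar x^2\ge q_k)\ge1/2$, which is clear for $k=0$. Suppose it holds for $k-1$. By symmetry, with probability at least $1/8$ under $\nu_{k-1}\otimes\nu_{k-1}$, the averages of the two halves have the same sign and squares at least $q_{k-1}$. The normalizing constant of $\nu_k$ is therefore at least $e^{b_kq_{k-1}}/8$, and
\[
\nu_k(\bar x^2\le y)\le8e^{-b_k(q_{k-1}-y)}\qquad\text{for all }y.
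\]
Taking $y=q_k$ proves the claim, since $8e^{-3}<1/2$. Taking $k=h$ and $y=1/4$ gives $\pi(|\bar x|\le1/2)\le8e^{-b_h/2}$. By the claim and symmetry, the set $A=\{\bar x>1/2\}$ satisfies $1/4\le\pi(A)\le1/2$.

Next we show that a sweep rarely crosses the bottleneck. Let $X\sim\pi$, and define
\[
X^{(t)}=\big(z_t^{a_{t+1}^N},X_{t+1:T}\big),\qquad0\le t\le T.
\]
Then $X^{(0)}=X$, $X^{(T)}=Y$ and $X^{(t-1)}=(z_t^N,X_{t+1:T})$. For each fixed $T$, (A1) holds with some $K$, so Lemmas~\ref{lem:sir} and~\ref{lem:planted} apply. Given $(\xi_{1:t-1},X_{t+1:T})$, the pair selected by $a_{t+1}^N$ is a draw from the measure $\widehat\nu$ of Lemma~\ref{lem:sir}(b), and so it has the same law as $\zeta_t$. Hence every $X^{(t)}$ has law $\pi$.

At any time $s\ge2$, given the past, all $N$ particles choose the same parent with probability at least $(\kappa N)^{-N}$. When they do, all later paths agree up to time $s-1$. Consequently, $X^{(t-1)}$ and $X^{(t)}$ differ in more than $T/2$ coordinates with probability at most $\exp\{-(\kappa N)^{-N}T/2\}$. If $X\in A$ and $Y\notin A$, then either such a change occurs, or some $X^{(t)}$ with $t\geq1$ has its average in $[-1/2,1/2]$. Therefore
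\[
\Prb(X\in A,\ Y\notin A)\le\Delta=8Te^{-b_h/2}+T\exp\{-(\kappa N)^{-N}T/2\}.
\]
By a union bound for the stationary chain, the chain started from $\pi(\cdot\mid A)$ is still in $A$ after $n$ sweeps with probability at least $1-4n\Delta$. Since $\pi(A)\le1/2$, it follows that $t_{\rm mix}\ge1/(16\Delta)$. Substituting $b_h=20(\log_2T)^2$ and $b_h=bT^{2-\alpha}$ gives (a) and (b). \hfill$\square$

\begin{thebibliography}{99}
\bibitem{ADH} C.~Andrieu, A.~Doucet, and R.~Holenstein, ``Particle Markov chain Monte Carlo methods,'' \emph{J. R. Stat. Soc. B}, vol.~72, 2010.
\bibitem{Whiteley} N.~Whiteley, ``Discussion on Particle Markov chain Monte Carlo methods,'' \emph{J. R. Stat. Soc. B}, vol.~72, 2010.
\bibitem{LJS} F.~Lindsten, M.~I. Jordan, and T.~B. Sch\"on, ``Particle Gibbs with ancestor sampling,'' \emph{J. Mach. Learn. Res.}, vol.~15, 2014. Statement numbers refer to arXiv:1401.0604.
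\bibitem{CS} N.~Chopin and S.~S. Singh, ``On particle Gibbs sampling,'' \emph{Bernoulli}, vol.~21, 2015.
\bibitem{LDM} F.~Lindsten, R.~Douc, and E.~Moulines, ``Uniform ergodicity of the particle Gibbs sampler,'' \emph{Scand. J. Stat.}, vol.~42, 2015.
\bibitem{ALV} C.~Andrieu, A.~Lee, and M.~Vihola, ``Uniform ergodicity of the iterated conditional SMC and geometric ergodicity of particle Gibbs samplers,'' \emph{Bernoulli}, vol.~24, 2018.
\bibitem{SLM} S.~S. Singh, F.~Lindsten, and E.~Moulines, ``Blocking strategies and stability of particle Gibbs samplers,'' \emph{Biometrika}, vol.~104, 2017.
\bibitem{LSV} A.~Lee, S.~S. Singh, and M.~Vihola, ``Coupled conditional backward sampling particle filter,'' \emph{Ann. Statist.}, vol.~48, 2020.
\bibitem{KLSV} J.~Karjalainen, A.~Lee, S.~S. Singh, and M.~Vihola, ``Mixing time of the conditional backward sampling particle filter,'' arXiv:2312.17572.
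\bibitem{Ruelle} D.~Ruelle, ``Statistical mechanics of a one-dimensional lattice gas,'' \emph{Comm. Math. Phys.}, vol.~9, 1968.
\bibitem{Kalikow} S.~Kalikow, ``Random Markov processes and uniform martingales,'' \emph{Israel J. Math.}, vol.~71, 1990.
\bibitem{LS} E.~Lubetzky and A.~Sly, ``Information percolation and cutoff for the stochastic Ising model,'' \emph{J. Amer. Math. Soc.}, vol.~29, 2016.
\bibitem{DGMO} R.~Douc, A.~Garivier, E.~Moulines, and J.~Olsson, ``Sequential Monte Carlo smoothing for general state space hidden Markov models,'' \emph{Ann. Appl. Probab.}, vol.~21, 2011.
\bibitem{BPR} A.~Beskos, O.~Papaspiliopoulos, and G.~O. Roberts, ``Retrospective exact simulation of diffusion sample paths with applications,'' \emph{Bernoulli}, vol.~12, 2006.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Strong data-processing inequalities for channels and Bayesian networks,'' in \emph{Convexity and Concentration}. Springer, 2017.
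\bibitem{CP} P.~Caputo and D.~Parisi, ``Block factorization of the relative entropy via spatial mixing,'' \emph{Comm. Math. Phys.}, vol.~388, 2021.
\bibitem{GP} H.~Guo and C.~Pan, ``Degree-free block factorization of entropy from spectral independence,'' arXiv:2612.46366.
\bibitem{CE} Y.~Chen and R.~Eldan, ``Localization schemes: A framework for proving mixing bounds for Markov chains,'' in \emph{Proc. FOCS}, 2022.
\bibitem{ES} R.~G. Edwards and A.~D. Sokal, ``Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm,'' \emph{Phys. Rev. D}, vol.~38, 1988.
\bibitem{AJKPV} N.~Anari, V.~Jain, F.~Koehler, H.~T. Pham, and T.-D. Vuong, ``Entropic independence: Optimal mixing of down-up random walks,'' in \emph{Proc. STOC}, 2022.
\bibitem{Dyson} F.~J. Dyson, ``Existence of a phase-transition in a one-dimensional Ising ferromagnet,'' \emph{Comm. Math. Phys.}, vol.~12, 1969.
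\end{thebibliography}

\end{document}
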